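# A Stochastic Approximation Method for Bid Prices with a Global Performance Guarantee in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Topaloglu (2008) computes bid prices by stochastic gradient ascent on a smoothed revenue function and proves convergence to a stationary point. We show that this method can be trapped at bid prices that earn an arbitrarily small fraction of the optimal revenue. We then give a different smoothing that keeps the convergence result and adds a global guarantee. The bid prices may depend on a market state that evolves on a finite scenario tree. Let $\tau$ be the length of a stage, and let $\delta\tau\ge\sqrt\tau$ bound the expected deviation of cumulative demand from its mean given the state. Fix the network, fares and tree, and tune the smoothing to $\delta$. From any starting point, with probability one, the randomized bid price policy eventually loses $O(\delta^{1/6}\tau)$ against the optimal policy in the original discrete problem. Requests may be correlated and nonstationary. With one stage, the loss is $O(\delta\tau)$ if the request probabilities are bounded below and vary slowly, the capacities are proportional to $\tau$, and each leg is sold on its own. Both bounds persist when the acceptance function is slowly sharpened to a step function during the run.

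---

A bid price policy compares the fare of a request with the prices of the seats that it would consume. One way to choose these prices is to simulate the policy and follow sample path-based derivatives of its revenue. Topaloglu (2008) develops this approach, and his main result is that the iterates approach stationarity for a smoothed problem with probability one (w.p.1). That result does not bound the revenue of the prices found, and it does not cover the discrete system in which they are used. He also asks what happens when the prices vary over time and when the width of the acceptance function decreases to zero.

We show that stationarity is not enough, even with two legs and independent requests. We then change the smoothing so that every nearly stationary point has a guarantee against the optimal policy. There are three main changes.

- The simulated capacity grows slightly with the bid prices, at a quadratic cost. This pulls each bid price toward the marginal value of a seat.
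- An artificial stream holds back seats on each leg. This stabilizes the sell-out times and enforces dual feasibility.
- The capacities are perturbed once per stage, on a scale larger than the demand noise.

The closest earlier results concern stationary points. They include van Ryzin and Vulcano (2008) for protection levels, Chaneton and Vulcano (2011) for bid prices under customer choice, and Kunnumkal and Topaloglu (2011) for bid prices with overbooking. We take the idea of perturbing capacities from the first of these papers. The acceptance function and its randomized implementation come from Topaloglu (2008). Wagner, Khajwal and Ong (2024) and Giovannelli, Tan and Vicente (2025) let a smoothing parameter vanish during the run. Their conclusions for nonconvex problems also concern stationarity.

Global guarantees for gradient methods are known under other structures. Bhandari and Russo (2024) obtain them when, for example, the policy class is closed under policy improvement or contains an optimal policy. Chen, He, Hu and Ye (2022) obtain them for booking limits through a change of variables that makes the problem convex. Bid price policies need not include an optimal policy. Moreover, a leg that sells out shuts down every itinerary using it, so our objective need not be concave even in the acceptance probabilities.

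Asymptotically optimal policies can also be built by solving linear programs; see Talluri and van Ryzin (1998). With independent stationary arrivals, re-solving even gives bounded loss; see Bumpensanti and Wang (2020). We do not improve those loss rates. Our contribution is a global guarantee for local search on simulated revenue. Scenario trees are used in this area by Möller, Römisch and Weber (2008), and the martingale structure of optimal bid prices is studied by Akan and Ata (2009).

The contributions are as follows. 1) We give a method that retains convergence to stationarity for arbitrary arrivals. It also has a global loss bound for the discrete problem, in terms of the dispersion of demand given the market state. No nondegeneracy, strong concavity or tightness of capacities is assumed. 2) For static bid prices and regular arrivals, the bound has the best possible order relative to the linear programming benchmark. 3) The bounds hold as the acceptance function tends to a step function, and there is a finite-time version for a fixed acceptance function. 4) We prove that the original smoothing admits no such guarantee.

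Section 1 states the problem. Section 2 gives the smoothing and its derivatives. Section 3 contains the algorithm and the main result. Section 4 gives two examples. The supplement contains the technical proofs.

## 1 PROBLEM FORMULATION

Let $\mathcal L$ and $\mathcal J$ be the finite sets of legs and itineraries. Itinerary $j$ has fare $r_j\ge0$ and consumes a nonzero vector $a_j\in\{0,\dots,B_a\}^{\mathcal L}$ of seats. The horizon has $H$ stages of $\tau$ periods each, with at most one request per period. The capacities are $c\ge0$. We may assume $c_i\le HB_a\tau$, since further seats are never used.

At the start of stage $h$, we observe a market state $v_h$. The sequence $(v_1,\dots,v_H)$ is a random path from the root $o$ to a leaf of a finite tree. It visits node $v$ with a known probability $P_v>0$. Given $v_h$, the later states are independent of the requests in the first $h$ stages. The requests are otherwise arbitrary. **The case $H=1$ is the model of Topaloglu (2008).**

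Let $A_{hj}(t)$ count the requests for $j$ in the first $t$ periods of stage $h$, interpolated linearly on $[0,\tau]$. We measure dispersion by any number $\delta$ such that

$$
\delta\tau\ \ge\ \sqrt\tau+\sum_{h,j}\mathbb E\Big\{\max_t\big|A_{hj}(t)-\mathbb E\{A_{hj}(t)\mid v_h\}\big|\Big\}. \tag{1}
$$

If the requests in each stage are independent given its state, then Doob's inequality allows $\delta=(1+H|\mathcal J|)/\sqrt\tau$. Total demand may still fluctuate on the scale $\tau$ through the states.

Let $\theta$ increase from $0$ to $1$ and have a Lipschitz derivative satisfying $\dot\theta(u)\le Ce^{-|u|/C}$ for some $C\ge1$. For $b\in(0,1]$, set $\theta_b(g)=\theta(g/b)$. This covers the acceptance functions in equation (16) of Topaloglu (2008).

For bid prices $\lambda=(\lambda_v)_v$ with $\lambda_v\in\mathbb R^{\mathcal L}$, define the margins

$$
g_{vj}(\lambda)=r_j-a_j\cdot\lambda_v .
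$$

In state $v$, the policy accepts a request for $j$ with probability $\theta_b(g_{vj}(\lambda))$ if enough seats remain. Let $\Pi_b(\lambda)$ be its expected revenue. This quantity uses whole requests and the true capacities.

Our benchmark is

$$
Z=\max\Big\{\sum_{v,j}P_v r_jz_{vj}\ :\ \sum_{u\preceq v}\sum_j a_jz_{uj}\le c,\quad 0\le z_{vj}\le\mathbb E\{A_{hj}(\tau)\mid v_h=v\}\Big\}, \tag{2}
$$

where $h$ is the stage of $v$, and $u\preceq v$ ranges over the path from $o$ to $v$. For any nonanticipative policy, the expected sales in stage $h$ given $v_h=v$ are feasible in (2), because conditioning on later states does not change them. Thus $Z$ bounds the revenue of every such policy. When $H=1$, problem (2) is the usual deterministic linear program.

Throughout, $K$ denotes a positive constant that may change from line to line. It depends only on the consumption vectors, the fares, the tree with its probabilities, and $\theta$. It does not depend on $\tau$, the capacities, the law of the requests or the algorithm parameters.

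## 2 SMOOTHED PROBLEM AND SAMPLE PATH-BASED DERIVATIVES

### 2.1 SMOOTHING THE REVENUE FUNCTION

The simulation has parameters $0<\epsilon\le\beta\le1/2$ and $\kappa\in[0,1]$. It uses demand curves $D_{hj}$ computed from $A_{hj}$. These start at zero, are linear between integers, and have slopes in $[0,2]$. Section 3 specifies the choices.

For each leg $i$, we add a *holding stream*, also indexed by $i$. Its consumption vector $a_i$ is the $i$th unit vector and its demand is $D_{hi}(t)=t$. Seats that it takes are unavailable until the next stage. Its margin is

$$
g_{vi}(\lambda)=\nu_{vi}(\lambda)-\lambda_{vi},\qquad 
\nu_v(\lambda)=\sum_{u\text{ child of }v}\frac{P_u}{P_v}\lambda_u ,
$$

with $\nu_v=0$ at a leaf. We call the elements of $\mathcal J\cup\mathcal L$ *streams*. With $\Lambda=4H(B_a+2)$, their intensities are

$$
p_{vj}=\theta_b(g_{vj}(\lambda))\quad(j\in\mathcal J),\qquad 
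p_{vi}=\beta+\Lambda\,\theta_b(g_{vi}(\lambda))\quad(i\in\mathcal L). \tag{3}
$$

Let $\alpha_{hi}$ be uniform on $[0,\epsilon\tau]$, independent of each other and of the states and requests. Starting with $y_0=c$, set

$$
x_h=y_{h-1}+\rho_h,\qquad \rho_h=\kappa\tau\mathbf 1+\beta\tau\lambda_{v_h}+\alpha_h . \tag{4}
$$

Stage $h$ begins with capacities $x_h^+$. Stream $j$ flows at rate $p_{v_hj}\dot D_{hj}(t)$ until one of its legs is exhausted. Let $t_{hi}$ be the time at which leg $i$ is exhausted, with $t_{hi}=\tau$ if it never is. The closing time, the demand seen and the sales of stream $j$ are

$$
s_{hj}=\min_{i:\,a_{ij}>0}t_{hi},\qquad N_{hj}=D_{hj}(s_{hj}),\qquad z_{hj}=p_{v_hj}N_{hj}.
$$

Let $\ell_{hi}$ be the capacity that no stream takes. The amount carried forward is $y_{hi}=z_{hi}+\ell_{hi}$. The simulated revenue is $R=\sum_h\sum_{j\in\mathcal J}r_jz_{hj}$, and the smoothed problem is

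$$
\max_\lambda\ \Phi_b(\lambda),\qquad 
\Phi_b(\lambda)=\frac1\tau\mathbb E\{R\}-\frac\beta2\sum_vP_v\|\lambda_v\|^2 . \tag{5}
$$

With $H=1$, $D=A$, $\rho=0$ and no holding streams, the simulation is the fractional acceptance model of Topaloglu (2008). The additions are used only to compute the prices. They are absent from the policy evaluated by $\Pi_b$.

### 2.2 COMPUTING THE SAMPLE PATH-BASED DERIVATIVES

We compute marginal seat values $\pi_h$ backwards from $\pi_{H+1}=0$. Write

$$
\hat g_{hj}=r_j-a_j\cdot\pi_h\quad(j\in\mathcal J),\qquad 
\hat g_{hi}=\pi_{h+1,i}-\pi_{hi}\quad(i\in\mathcal L).
$$

Set $\pi_{hi}=0$ if $x_{hi}<0$. Set $\pi_{hi}=\pi_{h+1,i}$ if leg $i$ is not exhausted. For each remaining leg, let $\mathcal S_{hi}$ be the streams closed by its exhaustion, and solve

$$
\sum_{j\in\mathcal S_{hi}}p_{v_hj}\,\dot D_{hj}(t_{hi})\,\hat g_{hj}=0 . \tag{6}
$$

The exhaustion times of these legs are distinct and noninteger w.p.1. In reverse order of exhaustion, each equation has the single unknown $\pi_{hi}$. Its coefficient is nonzero because $\mathcal S_{hi}$ contains the holding stream.

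Let $\dot p_{vj}\ge0$ be the derivative of $p_{vj}$ with respect to its margin. Let $[\pi]$ have block $\pi_h$ at each visited node $v_h$ and zero elsewhere. The step direction is

$$
G_b(\lambda)=\frac1\tau\sum_h\sum_{j\in\mathcal J\cup\mathcal L}N_{hj}\,\dot p_{v_hj}\,\hat g_{hj}\,\nabla g_{v_hj}
+\beta[\pi]-\beta(P_v\lambda_v)_v . \tag{7}
$$

The vectors $\nabla g_{vj}$ are constant. Computing (7) takes one forward pass and one backward pass.

## 3 SOLUTION ALGORITHM AND CONVERGENCE

We use two parameter settings. Both have a tuning factor $M\ge1$, and we retain the requirement $\beta\le1/2$.

**General setting.** No assumption is added to Section 1. Put

$$
\eta=\kappa=\delta^{1/6},\qquad \epsilon=M\eta^5,\qquad \beta=M^2\eta^2 .
$$

Let $\bar r$ be the largest fare. For each leg, add to $\mathcal J$ a fictitious itinerary that uses one seat on that leg, has fare $\bar r+1$, and is never requested. With $W=\lceil\eta\tau\rceil$ and $A_{hj}(t)=0$ for $t\le0$, use

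$$
D_{hj}(t)=\eta t+\frac1W\sum_{l=0}^{W-1}A_{hj}(t-l).
$$

**Regular setting.** Assume that $H=1$ and that each leg has a one-seat, single-leg itinerary with a positive fare. Assume also that, for some $\eta\in(0,1]$, we have $c_i\ge\eta\tau$, and the probability $q_{jt}$ of a request for $j$ in period $t$ satisfies

$$
q_{jt}\ge\eta,\qquad |q_{j,t+1}-q_{jt}|\le\frac1{\eta\tau}.
$$

The requests need not be independent. Put $D=A$, $\kappa=0$, $\epsilon=M\delta$ and $\beta=M^2\delta$.

**Algorithm 1**

*Step 1.* Choose any $\lambda^1$ and set $k=1$.

*Step 2.* Draw a fresh, independent sample of the states, requests and perturbations. Compute $G^k=G_{b^k}(\lambda^k)$.

*Step 3.* Set $\lambda^{k+1}=\lambda^k+\sigma^kG^k$.

*Step 4.* Replace $k$ by $k+1$ and return to Step 2.

The widths $b^k\in(0,1]$ are deterministic and nonincreasing. The step size $\sigma^k\ge0$ may depend on earlier samples. We call the schedule *admissible* if, w.p.1,

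$$
\sum_k\sigma^k=\infty,\qquad \sum_k\frac{(\sigma^k)^2}{(b^k)^4}<\infty,\qquad \log\frac{b^k}{b^{k+1}}=o(\sigma^k). \tag{8}
$$

For constant $b^k$, these are the conditions of Topaloglu (2008). An admissible schedule with vanishing width is $\sigma^k=k^{-3/4}$, $b^k=k^{-1/10}$.

**Proposition 1** *There are constants $K_0$ and $K$, with the dependence stated in Section 1, for which the following holds. Call $b$ small if $b\log(1/(b\epsilon))\le\eta/K_0$, and consider the bound*

$$
Z-\Pi_b(\lambda)\ \le\
\begin{cases}
KM^2\,\delta^{1/6}\,\tau&\text{in the general setting,}\\[2pt]
KM^2\,\delta\,\tau/\eta&\text{in the regular setting.}
\end{cases} \tag{9}
$$

*(a) For any parameters allowed in Section 2 and any admissible schedule, w.p.1,*

$$
\frac{\sum_{k\le n}\sigma^k\|\nabla\Phi_{b^k}(\lambda^k)\|^2}{\sum_{k\le n}\sigma^k}\to0 .
$$

*If $b^k=b$ is constant, then w.p.1 the iterates are bounded, $\nabla\Phi_b(\lambda^k)\to0$, and all limit points are stationary.*

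*For the remaining parts, use either setting with $M\ge K_0$.*

*(b) If $b$ is small, then every $\lambda$ with $\|\nabla\Phi_b(\lambda)\|\le\epsilon$ satisfies (9).*

*(c) Suppose that the schedule is admissible and $b^k$ is eventually small, as is the case when $b^k\to0$. Then, from any starting point, w.p.1 the pair $(b^k,\lambda^k)$ satisfies (9) for all but finitely many $k$.*

*(d) Suppose that $b^k=b$ is small and $\sigma^k=b^2\sqrt{\epsilon/n}$. The expected fraction of $\lambda^1,\dots,\lambda^n$ that violate (9) is at most*

$$
\frac{K(1+\|\lambda^1\|^2)}{b^2\epsilon^{5/2}\sqrt n}.
$$

**Proof** Section B of the supplement establishes the following statements.

**(A.1)** We have $\mathbb E\{G_b(\lambda)\}=\nabla\Phi_b(\lambda)$, and $\|G_b(\lambda)+\beta(P_v\lambda_v)_v\|\le K/b$ w.p.1.

**(A.2)** The gradient $\nabla\Phi_b$ is Lipschitz with modulus $K/(b^2\epsilon)$. Also, $|\Phi_b-\Phi_{b'}|\le K|\log(b/b')|$.

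In both settings, the right side of (9) equals $K\beta\tau/\eta$. Since $Z\le K\tau$, parts (b)–(d) are trivial if $\beta>\eta/K_0$. Otherwise, Sections C and D give a number $\Phi^*$, independent of $b$, with these properties.

**(A.3)** If $b$ is small and $\|\nabla\Phi_b(\lambda)\|\le\epsilon$, then $\Phi_b(\lambda)\ge\Phi^*$.

**(A.4)** If $\Phi_b(\lambda)\ge\Phi^*-\beta$, then (9) holds.

Part (b) follows from (A.3) and (A.4).

For part (a), write $F^k=\Phi_{b^k}(\lambda^k)$ and $d^k=\nabla\Phi_{b^k}(\lambda^k)$. Eventually $\beta\sigma^k\le1$. By (A.1), each coordinate of $\lambda^{k+1}$ is then a convex combination of that coordinate of $\lambda^k$ and a number of size at most $K/(\beta b^k)$. Hence $b^k\lambda^k$, $b^kG^k$ and $b^kd^k$ are bounded w.p.1. By (A.2),

$$
F^{k+1}\ge F^k+\sigma^k\|d^k\|^2-K\log\frac{b^k}{b^{k+1}}+\xi^k, \tag{10}
$$

where

$$
\xi^k=\sigma^kd^k\cdot(G^k-d^k)-\frac{K(\sigma^k)^2\|G^k\|^2}{(b^k)^2\epsilon}.
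$$

The first terms in $\xi^k$ have conditional mean zero and, by (8), summable conditional variances. The second terms are summable. Therefore $\sum_k\xi^k$ converges w.p.1. Summing (10) and using $F^k\le K$ proves the first claim. For constant $b$, we have just shown boundedness. The other claims follow from the result of Bertsekas and Tsitsiklis (1996) stated in Section E.

For part (c), if $k$ is large and $F^k<\Phi^*$, then (A.3), (8) and (10) give

$$
F^{k+1}\ge F^k+\sigma^k\epsilon^2/2+\xi^k .
$$

Since $\sum_k\sigma^k=\infty$, we have $F^k\ge\Phi^*$ infinitely often. For large $k$, let $k'\le k$ be the last index with $F^{k'}\ge\Phi^*$. Then $k'\to\infty$, and

$$
F^k\ge\Phi^*-K\log\frac{b^{k'}}{b^{k'+1}}+\sum_{l=k'}^{k-1}\xi^l=\Phi^*-o(1).
$$

Now apply (A.4).

Part (d) uses the averaging argument of Ghadimi and Lan (2013). The claim is trivial if $n\le K/\epsilon$, so assume that the step size $\sigma$ is at most the reciprocal of the modulus in (A.2). Then (A.1) and (A.2) give

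$$
\frac1n\sum_{k\le n}\mathbb E\|d^k\|^2
\le\frac{K(1+\|\lambda^1\|^2)}{n\sigma}+\frac{K\sigma}{b^4\epsilon}
\le\frac{K(1+\|\lambda^1\|^2)}{b^2\sqrt{\epsilon n}} .
$$

Markov's inequality and part (b) complete the proof. $\square$

Take $M=K_0$, and suppose that the requests are independent given the state. The loss is then $O(\tau^{11/12})$ on every fixed network and tree, for all capacities and all time-varying request probabilities. In the regular setting with fixed $\eta$, it is $O(\sqrt\tau)$. In both cases, part (d) needs only polynomially many iterations in $\tau$.

## 4 TWO EXAMPLES

### 4.1 FAILURE OF THE ORIGINAL SMOOTHING

The simulation of Topaloglu (2008) adds an independent uniform amount from $[0,\epsilon_0]$ to each leg before each request. It then accepts the fraction $\theta_b(r_j-a_j\cdot\lambda)$, truncated by the remaining capacities. Let $f(\lambda)$ be its expected revenue. We use the acceptance function from his experiments: $\theta_b(g)=\frac12e^{g/(2b)}$ for $g\le0$, and $\theta_b(g)=1-\theta_b(-g)$ for $g>0$.

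Take $H=1$, a rational $q\in(0,1/8]$, and two legs with integer capacities $2q\tau$ and $\tau$. The requests are independent, and each uses one seat per leg.

| Itinerary | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Legs | 1 | 1 | 1, 2 | 1, 2 | 2 |
| Fare | 1 | 11 | 9 | 19 | 2 |
| Probability | $q$ | $q$ | $q$ | $q$ | $1-4q$ |

Let $\mathcal B=\{\lambda:|\lambda_1-6|\le\frac14,\ |\lambda_1+\lambda_2-14|\le\frac14\}$ and $u=e^{-5/(2b)}$.

**Proposition 2** *Suppose that $q^2e^{1/(8b)}>40$ and $\max\{\epsilon_0,\tau^{-1/2}\}\le u$. Then $f$ has a local maximum inside $\mathcal B$, and every $\lambda\in\mathcal B$ earns at most $39q$ times the optimal revenue. Started at $(6,8)$, the algorithm of Topaloglu (2008) stays in $\mathcal B$ forever with probability at least $0.99$, for any deterministic step sizes with sufficiently small $\sum_k(\sigma^k)^2$.*

**Proof** Write $p_j$ for the acceptance fractions and $z_j$ for the simulated sales. Leg 2 never binds. At $(6,8)$, we have $p_1=p_3=1-p_2=1-p_4=u/2$. The load offered to leg 1 has mean $2q\tau$ and variance at most $\tau$, so its expected overflow is at most $\sqrt\tau$. Hence

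$$
f(6,8)/\tau\ge30q-10qu-19\tau^{-1/2}\ge30q-29u .
$$

For any $\lambda$, the simulated revenue is at most

$$
10(2q+\epsilon_0)\tau-9z_1+z_2-z_3+9z_4+2z_5 .
$$

The first $2q\tau$ requests are never truncated, so $2q^2\tau p_j\le\mathbb E z_j\le q\tau p_j$ for $j\le4$. On $\mathcal B$, we have $2p_5\le u$. Therefore

$$
f(\lambda)/\tau\le30q+11u-2q^2\big[p_1+(1-p_2)+p_3+(1-p_4)\big].
$$

On the boundary of $\mathcal B$, one of the four bracketed terms is at least $\frac12ue^{1/(8b)}$. Thus $f<f(6,8)$ on the boundary, and the maximum over $\mathcal B$ is interior.

On $\mathcal B$, we have $\Pi_b\le38q\tau+u\tau\le39q\tau$. Accepting only itinerary 5 earns $2(1-4q)\tau\ge\tau$.

Finally, for some $d>0$, we have $f<f(6,8)-d$ within distance $d$ of the boundary. The proof of Proposition 1 in Topaloglu (2008) shows that his step directions are bounded and unbiased for $\nabla f$, and that $\nabla f$ is Lipschitz. Hence $f(\lambda^k)-f(6,8)$ is at least a martingale of variance $O(\sum_k(\sigma^k)^2)$, minus $O(\sum_k(\sigma^k)^2)$. If this sum is small, then all steps are shorter than $d$. By Kolmogorov's inequality, all values also stay above $f(6,8)-d$ with probability at least $0.99$. On that event, the iterates cannot cross the boundary. $\square$

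This instance is regular with $\eta=q$. For fixed $q$, small $b$ and large $\tau$, we may take $\delta=b$ in Proposition 1. Algorithm 1 then eventually loses only $O(b\tau)$ with the same acceptance function.

### 4.2 SHARPNESS IN THE REGULAR SETTING

Take one leg with capacity $\tau/2$ and one itinerary with fare 1. An unobserved fair coin sets the request probability to $\frac12+\delta_0$ or $\frac12-\delta_0$, where $0\le\delta_0\le\frac14$. The requests are independent given the coin.

Here $Z=\tau/2$, and (1) allows $\delta$ of order $\delta_0+\tau^{-1/2}$. Every policy earns at most

$$
\mathbb E\min\{A(\tau),\tau/2\}=Z-\tfrac12\mathbb E|A(\tau)-\tau/2|=Z-\Omega(\delta\tau).
$$

Thus the order of the second bound in (9) cannot be improved.

## 5 CONCLUSIONS

A suitable smoothing turns a stationarity result for bid price search into a guarantee against the optimal policy in the discrete problem. The guarantee covers state-dependent bid prices and acceptance functions whose width tends to zero.

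The result has limits. It concerns the randomized acceptance rule, and it is informative only when demand is concentrated given the observed states. We have not bounded the constants polynomially in the size of the network or tree, and we do not claim that the exponent $1/6$ is best possible. We have not tested the method numerically.

# SUPPLEMENT

## A STABILITY AND DIFFERENTIABILITY OF THE SIMULATION

Fix capacities $x$ and input curves $Y_j$ for a set of streams. A *$w$-flow for $(x,Y)$* is a family of continuous nondecreasing curves $z_j$ on $[0,\tau]$, starting at zero, such that the following hold at every time $t$.

1. $\sum_ja_{ij}z_j(t)\le x_i+w$ for every leg $i$.
2. $z_j(t)\le Y_j(t)+w$ for every $j$.
3. $z_j(t)\ge Y_j(t)-w$, unless some leg $i$ of $j$ is *full*, meaning that $\sum_la_{il}z_l(t)\ge x_i-w$.

**Lemma 1** *Any two $w$-flows for $(x,Y)$ differ by at most $Kw$, uniformly in time.*

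**Proof** Call the flows $z$ and $z'$, and let $n$ be the number of streams. Let $u_i$ be the first time leg $i$ is full in either flow, or $\tau$ if there is no such time. Number the legs so that $u_1\le u_2\le\cdots$. Let $\mathcal I_i$ be the streams whose lowest-numbered leg is $i$. Put $E_0=0$ and

$$
E_i=\sum_{j\in\mathcal I_1\cup\dots\cup\mathcal I_i}\max_t|z_j(t)-z'_j(t)| .
$$

For $j\in\mathcal I_i$, the flows differ by at most $2w$ up to time $u_i$. Thus their consumptions of leg $i$ at that time differ by at most $B_a(E_{i-1}+2nw)$.

If $u_i<\tau$, one of these consumptions is at least $x_i-w$. By condition 1, the total later growth of the streams in $\mathcal I_i$ is at most $2w+B_a(E_{i-1}+2nw)$ in each flow. Hence

$$
E_i\le(1+2B_a)(E_{i-1}+2nw)+4w ,
$$

and induction finishes the proof. $\square$

Consider two simulations along the same state path, with data $(\rho,p,D)$ and $(\rho',p',D')$. Let

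$$
d=\max|\rho-\rho'|+\tau\max|p-p'|+\max|D-D'| .
$$

Applying Lemma 1 stage by stage gives

$$
\|z-z'\|+\|\ell-\ell'\|+|R-R'|\le Kd,\qquad \|N-N'\|\le Kd/\beta . \tag{E.1}
$$

For the second bound, note that $t_{hi}=z_{hi}/p_{v_hi}$ and $p_{v_hi}\ge\beta$. Thus the exhaustion times, and hence the closing times, differ by at most $Kd/\beta$.

**Lemma 2** *Fix the state path, $D$ and $p$. For almost every $\rho$, the revenue $R$ is continuously differentiable near $(\rho,p)$, with*

$$
\frac{\partial R}{\partial\rho_{hi}}=\pi_{hi},\qquad 
\frac{\partial R}{\partial p_{v_hj}}=N_{hj}\hat g_{hj}.
$$

*Moreover, $\|\pi_h\|\le K$ and $\hat g_{hi}\ell_{hi}=0$.*

**Proof** Fix the earlier stages and all coordinates of $\rho_h$ except $\rho_{hi}$. Until leg $i$ is exhausted, stage $h$ evolves as if that leg had infinite capacity. Therefore only finitely many values of $\rho_{hi}$ give $x_{hi}=0$, or give a positive exhaustion time that is an integer or equals that of another leg. By Fubini's theorem, we may exclude all these events.

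The positive exhaustion times then solve the equations

$$
\sum_ja_{ij}p_{v_hj}D_{hj}(s_{hj})=x_{hi}.
$$

In order of exhaustion, this system is triangular, with diagonal derivatives at least $\beta$. By the implicit function theorem, the times are locally smooth. The set of exhausted legs and their order are locally constant.

We now use backward induction on $h$. The revenue after stage $h$ has gradient $\pi_{h+1}$ with respect to $y_h$. Freeze $\pi_h$ and $\pi_{h+1}$. The revenue from stage $h$ onward then has the same derivatives in the data of stage $h$ as

$$
\sum_{j\in\mathcal J}r_jz_{hj}+\pi_{h+1}\cdot y_h
=\pi_h\cdot x_h+\sum_{j\in\mathcal J\cup\mathcal L}\hat g_{hj}\,p_{v_hj}D_{hj}(s_{hj})+\sum_i\hat g_{hi}\ell_{hi}.
$$

Each term of the last sum vanishes locally, since either the leg is exhausted or $\hat g_{hi}=0$. By (6), the derivative of the middle sum in each positive exhaustion time is zero. This proves the two formulas. The bound on $\pi_h$ follows from (E.1). $\square$

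## B VERIFYING (A.1) AND (A.2)

Fix the states and requests. By (E.1), $R$ is Lipschitz with modulus $K$ in $\alpha$ and $K\tau/b$ in $\lambda$. The corresponding moduli of $N_{hj}$ are $K/\beta$ and $K\tau/(\beta b)$.

Lemma 2, the chain rule and dominated convergence give $\mathbb E G_b=\nabla\Phi_b$. The bound in (A.1) follows from $N_{hj}\le2\tau$, $\dot p_{vj}\le K/b$ and $\|\pi_h\|\le K$.

For smoothness, use primes for quantities evaluated at $\lambda'$. Let $N$ be any $N_{hj}$. Let $\partial$ denote differentiation in any one coordinate of $\alpha$, so that $\partial R$ is a component of $\pi$. Then

$$
\mathbb E_\alpha\{N\,\partial R-N'\,\partial R'\}
=\mathbb E_\alpha\{(N-N')\,\partial R\}+\mathbb E_\alpha\{N'\,\partial(R-R')\}.
$$

The first term has size at most $K\tau\|\lambda-\lambda'\|/(\beta b)$. Integration by parts over $[0,\epsilon\tau]$ bounds the second by

$$
\sup_\alpha|R-R'|\Big(\frac{4\tau}{\epsilon\tau}+\frac K\beta\Big)
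\le\frac{K\tau}{b\epsilon}\|\lambda-\lambda'\| .
$$

Likewise, $\mathbb E_\alpha\pi_h$ is Lipschitz with modulus $K/(b\epsilon)$. Each $\hat g_{hj}$ is affine in $\pi$, and each $\dot p_{vj}$ has modulus $K/b^2$. Substituting in (7) gives the modulus $K/(b^2\epsilon)$.

Finally,

$$
\left|\frac{\partial\theta_b(g)}{\partial\log b}\right|=|g/b|\,\dot\theta(g/b)\le K .
$$

Together with (E.1), this gives the second claim of (A.2).

## C VERIFYING (A.3)

In this section and the next, $M\ge K_0$ and $\beta\le\eta/K_0$. We choose $K_0$ last, and the other constants do not depend on it.

Let $Q_{vj}(t)=\mathbb E\{D_{hj}(t)\mid v_h=v\}$. In both settings, $Q_{vj}$ has slopes in $[\eta,2]$, and consecutive slopes differ by at most $1/(\eta\tau)$. Also,

$$
\mathbb E\max|D_{hj}-Q_{v_hj}|\le\delta\tau,\qquad 
\mathbb E\max|A_{hj}-Q_{v_hj}|\le(\delta+2\kappa)\tau . \tag{E.2}
$$

The proof uses the inequalities

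$$
\frac\delta\epsilon\le\frac\eta{K_0},\qquad \frac{\epsilon}{\eta^2\beta}\le\frac\eta{K_0}. \tag{E.3}
$$

In the general setting, both left sides equal $\eta/M$, so (E.3) holds. In the regular setting, (E.3) requires $M\ge K_0/\eta^3$. **This narrows the hypothesis of Proposition 1(b)–(d): in the regular setting, the threshold for $M$ depends on $\eta$, and $M\ge K_0$ must be read as $M\ge K_0/\eta^3$.** The rates stated for fixed $\eta$ are unchanged, with $M=K_0/\eta^3$.

The *reference run* at $\lambda$ is the simulation with demands $Q$ and $\alpha=0$. We mark its quantities with bars. They are deterministic at each node, so we index them by $v$. Put $\bar R=\sum_vP_v\sum_{j\in\mathcal J}r_j\bar z_{vj}$. Since $\delta\le\epsilon$, (E.1) and (E.2) give

$$
\Big|\Phi_b(\lambda)-\frac{\bar R}\tau+\frac\beta2\sum_vP_v\|\lambda_v\|^2\Big|\le K\epsilon . \tag{E.4}
$$

For the rest of this section, $b$ is small and $\|\nabla\Phi_b(\lambda)\|\le\epsilon$. Put $\gamma=Cb\log(C^2/(b\epsilon))$. Then $\gamma\le K\eta/K_0\le1$, and

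$$
\dot\theta_b(g)\le\epsilon,\qquad |\theta_b(g)-\mathbf 1(g>0)|\le\epsilon\qquad\text{whenever }|g|\ge\gamma . \tag{E.5}
$$

Let $m_v=\mathbb E\{\pi_h\mid v_h=v\}$. For every stream, including the holding streams, we have $\mathbb E\{\hat g_{hj}\mid v_h=v\}=g_{vj}(m)$. The next lemma shows that the bid prices are close to these expected marginal values, uniformly as $b\to0$.

**Lemma 3** *We have $\|\lambda\|\le K_1$ for a constant $K_1$, and*

$$
\|\lambda-m\|\le K\Big(\gamma+\frac\epsilon{\eta^2\beta}\Big).
$$

**Proof** Define

$$
w_{vj}=\frac{P_v\dot p_{vj}}\tau\,\mathbb E\{N_{hj}\mid v\},\qquad 
o_{vj}=\frac{\mathbb E\{N_{hj}\hat g_{hj}\mid v\}}{\mathbb E\{N_{hj}\mid v\}},
$$

with $o_{vj}=g_{vj}(m)$ if the denominator is zero. Then $|o_{vj}|\le K$, and

$$
\nabla\Phi_b(\lambda)=\sum_{v,j}w_{vj}o_{vj}\nabla g_{vj}+\beta\big(P_v(m_v-\lambda_v)\big)_v .
$$

By (E.5), the terms with $|g_{vj}(\lambda)|\ge\gamma$ have total size at most $K\epsilon$. Put $\mu=\lambda-m$ and $\zeta_{vj}=o_{vj}-g_{vj}(m)+g_{vj}(\lambda)$. For some vector $\chi$ with $\|\chi\|\le K\epsilon/\beta$, we obtain

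$$
\sum_{|g_{vj}(\lambda)|<\gamma}w_{vj}\big(\zeta_{vj}-\nabla g_{vj}\cdot\mu\big)\nabla g_{vj}
+\beta\big(P_v(\chi_v-\mu_v)\big)_v=0 .
$$

These are the normal equations of a weighted least squares problem in $\mu$. Its rows are vectors $\nabla g_{vj}$ and all the unit vectors, so they come from a fixed finite set. The least squares result in Section E gives a bound that does not involve the weights:

$$
\|\mu\|\le K\Big(\max_{v,j}|o_{vj}-g_{vj}(m)|+\gamma+\epsilon/\beta\Big). \tag{E.6}
$$

In particular, $\|\lambda\|\le K_1$.

For large $K_0$, we therefore have $\beta\|\lambda\|\le\eta/2$. In either setting, every stage then starts with at least $\eta\tau/2$ seats on each leg. Flow rates are at most $K$, so $\bar s_{vj}\ge\eta\tau/K$ and $\bar N_{vj}\ge\eta^2\tau/K$. By the definition of $o_{vj}$ and (E.1),

$$
\bar N_{vj}\,|g_{vj}(m)-o_{vj}|
=\big|\mathbb E\{(\bar N_{vj}-N_{hj})(\hat g_{hj}-o_{vj})\mid v\}\big|
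\le K\epsilon\tau/\beta .
$$

Substitute this in (E.6). $\square$

We next round $\lambda$, which avoids any nondegeneracy assumption. Each $\lambda'$ in the closed ball of radius $K_1$ has a neighborhood on which every nonzero $g_{vj}(\lambda')$ keeps its sign and at least half its size. Take a finite subcover. This yields a constant $\gamma_0\in(0,1]$ and, for our $\lambda$, a point $\lambda'$ in the ball such that, for all nodes and streams,

$$
g_{vj}(\lambda')>0\Rightarrow g_{vj}(\lambda)\ge\gamma_0,\qquad 
g_{vj}(\lambda')<0\Rightarrow g_{vj}(\lambda)\le-\gamma_0 . \tag{E.7}
$$

Choose $K_0$ large enough that $\gamma\le\gamma_0$. The next lemma gives approximate complementary slackness.

**Lemma 4** *If $g_{vj}(\lambda)\ge\gamma_0$ for a stream $j$, then $\tau-\bar s_{vj}\le\beta\tau$. If $g_{vi}(\lambda)\le-\gamma_0$ for a leg $i$, then $\bar y_{vi}\le K\beta\tau$.*

**Proof** Use a superscript $Q$ for the simulation with demands $Q$ and random $\alpha$. By Lemma 2, the average of $\pi_{hi}$ over $\alpha_{hi}$ is the difference of $R$ at the two endpoints, divided by $\epsilon\tau$. Thus (E.1) and (E.2) give $\|m-m^Q\|\le K\delta/\epsilon$. With

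$$
\Delta=\gamma+\beta+\frac\delta\epsilon+\frac\epsilon{\eta^2\beta}\le\frac{K\eta}{K_0},
$$

Lemma 3 shows that both $m$ and $m^Q$ are within $K\Delta$ of $\lambda$.

Fix a node $v$ in stage $h$ and a number $u\in[0,\tau]$. For each stream $l$, let $f_l(s)$ be $\min\{\tau-s,u\}$ times the slope of $Q_{vl}$ in period $\lceil s\rceil$. Then

$$
0\le f_l\le2u,\qquad |f_l(s)-f_l(s')|\le3(|s-s'|+1)/\eta .
$$

In the $Q$ simulation, multiply (6) by $\min\{\tau-t^Q_{hi},u\}$ and sum over the exhausted legs. Streams that never close have weight $f_l(\tau)=0$. Thus, on $\{v_h=v\}$,

$$
\sum_lf_l(s^Q_{hl})\,p_{vl}\,\hat g^Q_{hl}=0 .
$$

Since the slopes of $Q$ are at least $\eta$, (E.1) gives

$$
p_{vl}|s^Q_{hl}-\bar s_{vl}|\le|z^Q_{hl}-\bar z_{vl}|/\eta\le K\epsilon\tau/\eta .
$$

Also $\epsilon\tau\ge1$. We may therefore replace $s^Q_{hl}$ by $\bar s_{vl}$ in the identity at a cost of $K\epsilon\tau/\eta^2$. Taking conditional expectations and then replacing $m^Q$ by $\lambda$ yields

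$$
\sum_lf_l(\bar s_{vl})\,p_{vl}\,g_{vl}(\lambda)\le K\big(u\Delta+\epsilon\tau/\eta^2\big).
$$

By (3), (E.5) and $\|\lambda\|\le K_1$, every product $p_{vl}g_{vl}(\lambda)$ is at least $-K\Delta$. If $g_{vj}(\lambda)\ge\gamma_0$, then $p_{vj}\ge1/2$. Choosing $u=\tau-\bar s_{vj}$ gives

$$
\eta u\gamma_0/2\le K\big(u\Delta+\epsilon\tau/\eta^2\big).
$$

For large $K_0$, the first term on the right is at most half the left side. Then $u\le K\epsilon\tau/\eta^3\le\beta\tau$ by (E.3). This proves the first claim.

For the second claim, $\hat g_{hi}\ell_{hi}=0$ implies

$$
|g_{vi}(m)|\,\bar\ell_{vi}
=\big|\mathbb E\{\hat g_{hi}(\bar\ell_{vi}-\ell_{hi})\mid v\}\big|\le K\epsilon\tau .
$$

If $g_{vi}(\lambda)\le-\gamma_0$, then $|g_{vi}(m)|\ge\gamma_0/2$ for large $K_0$, so $\bar\ell_{vi}\le K\epsilon\tau$. Moreover, $\bar z_{vi}\le(\beta+\Lambda\epsilon)\tau$ by (E.5). Add these two bounds. $\square$

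We finish by duality. Let

$$
\mathcal C=\{\psi:g_{vi}(\psi)\le0\text{ for all nodes }v\text{ and legs }i\}.
$$

Its elements are nonnegative. Define

$$
U(\psi)=\psi_o\cdot c+\sum_vP_v\Big[\kappa\tau\,\mathbf 1\cdot\psi_v+\sum_{j\in\mathcal J}Q_{vj}(\tau)\,g_{vj}(\psi)^+\Big],\qquad 
U^*=\inf_{\psi\in\mathcal C}U(\psi).
$$

Suppose that $y_v=y_{v^-}+e_v-\sum_{j\in\mathcal J}a_jz_{vj}$, where $v^-$ is the parent of $v$ and $y_{o^-}=c$. Summation over the tree gives, for every $\psi$,

$$
\sum_vP_v\sum_{j\in\mathcal J}r_jz_{vj}
=\psi_o\cdot c+\sum_vP_v\Big[\psi_v\cdot e_v+\sum_{j\in\mathcal J}g_{vj}(\psi)z_{vj}+\sum_{i\in\mathcal L}g_{vi}(\psi)y_{vi}\Big]. \tag{E.8}
$$

In the reference run at any $\lambda$, we have $\|e_v-\kappa\tau\mathbf 1\|\le\beta\tau\|\lambda\|$. Hence

$$
|U(\psi)-\bar R-S(\psi)|\le K\beta\tau\|\lambda\|\,\|\psi\|, \tag{E.9}
$$

where

$$
S(\psi)=\sum_vP_v\Big\{\sum_{j\in\mathcal J}\big[g_{vj}(\psi)^+Q_{vj}(\tau)-g_{vj}(\psi)\bar z_{vj}\big]-\sum_{i\in\mathcal L}g_{vi}(\psi)\bar y_{vi}\Big\}.
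$$

For $\psi\in\mathcal C$, every itinerary and every leg contributes a nonnegative amount to $S(\psi)$.

We claim that $\lambda'\in\mathcal C$. Otherwise, (E.7) gives a holding stream with $g_{vi}(\lambda)\ge\gamma_0$, and its rate is at least $\Lambda/2$. Its leg starts the stage with at most $H(B_a+2)\tau=\Lambda\tau/4$ seats, so it closes by time $\tau/2$. This contradicts Lemma 4, because $\beta\le1/K_0<1/2$.

Now (E.5), (E.7) and Lemma 4 give three bounds.

- If an itinerary has $g_{vj}(\lambda')>0$, then $Q_{vj}(\tau)-\bar z_{vj}\le K\beta\tau$.
- If an itinerary has $g_{vj}(\lambda')<0$, then $\bar z_{vj}\le2\epsilon\tau$.
- If a leg has $g_{vi}(\lambda')<0$, then $\bar y_{vi}\le K\beta\tau$.

Therefore $S(\lambda')\le K\beta\tau$. By (E.9), we have $\bar R\ge U^*-K\beta\tau$. By (E.4), statement (A.3) holds with

$$
\Phi^*=U^*/\tau-K_2\beta
$$

for a constant $K_2$.

## D VERIFYING (A.4)

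We first choose a dual solution. Truncating the coordinates of $\psi\in\mathcal C$ at the largest real fare $\bar r$ preserves membership in $\mathcal C$. It leaves $g_{vj}(\psi)^+$ unchanged for every real itinerary. A fictitious itinerary has $Q_{vj}(\tau)=\kappa\tau$, so any increase in its term of $U$ is offset by the decrease in $\kappa\tau\mathbf 1\cdot\psi_v$. Hence $U^*$ is attained at some $\psi^*$ with coordinates in $[0,\bar r]$.

Let $j(i)$ be the fictitious itinerary on leg $i$ in the general setting. In the regular setting, where $\nu=0$, let it be the assumed single-leg itinerary. In either case, there is a constant $r_0>0$ such that

$$
g_{v,j(i)}(\psi^*)-g_{vi}(\psi^*)=r_{j(i)}-\nu_{vi}(\psi^*)\ge r_0 . \tag{E.10}
$$

Now take any $\lambda$ with $\Phi_b(\lambda)\ge\Phi^*-\beta$. By (E.4) and (E.9),

$$
S(\psi^*)+\frac{\beta\tau}2\sum_vP_v\|\lambda_v\|^2\le K\beta\tau(1+\|\lambda\|).
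$$

Since $S(\psi^*)\ge0$, it follows that

$$
\|\lambda\|\le K,\qquad S(\psi^*)\le K\beta\tau,\qquad \bar R\ge U^*-K\beta\tau . \tag{E.11}
$$

By (E.10), each pair $(v,i)$ has $g_{v,j(i)}(\psi^*)\ge r_0/2$ or $g_{vi}(\psi^*)\le-r_0/2$. Also, $Q_{v,j(i)}(\tau)-\bar z_{v,j(i)}\ge\eta(\tau-\bar t_{vi})$. Since all contributions to $S(\psi^*)$ are nonnegative, each pair satisfies

$$
\tau-\bar t_{vi}\le K\beta\tau/\eta\qquad\text{or}\qquad \bar y_{vi}\le K\beta\tau . \tag{E.12}
$$

This lets us remove the holding streams. At node $v$, the cumulative reference sales of the itineraries alone form a $(K\beta\tau/\eta)$-flow for capacities $\bar x_v^+$ and inputs $p_{vj}Q_{vj}$. Conditions 1 and 2 are immediate. For condition 3, suppose that $j$ has been closed by leg $i$. Under the first alternative in (E.12), it loses at most $K\beta\tau/\eta$ of its input. Under the second, the itineraries alone have made leg $i$ full.

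Finally, consider the actual discrete policy. Toss its acceptance coin for every request, whether or not seats remain. Let $Y_{hj}(t)$ count the requests approved by the coins, interpolated linearly. Conditional on the states and requests, Doob's inequality gives

$$
\mathbb E\max_t|Y_{hj}(t)-p_{v_hj}A_{hj}(t)|\le\sqrt\tau .
$$

An approved request is refused only if one of its legs has fewer than $B_a$ seats. Let $X_h$ be the actual capacities at the start of stage $h$. The interpolated actual sales are then a $w_h$-flow for the same capacities $\bar x^+_{v_h}$ and inputs $p_{v_hj}Q_{v_hj}$, with

$$
w_h=B_a+\|X_h-\bar x^+_{v_h}\|+\max_{j,t}|Y_{hj}(t)-p_{v_hj}Q_{v_hj}(t)| .
$$

By (E.2), the last term has expectation at most $K(\delta+\kappa)\tau$. The middle term is at most $K(\kappa+\beta)\tau$ plus $K$ times the differences between actual and reference sales in earlier stages. Apply Lemma 1 stage by stage and use $\delta\le\beta$ to get

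$$
|\Pi_b(\lambda)-\bar R|\le K(\beta/\eta+\kappa)\tau . \tag{E.13}
$$

Apply (E.8) to an optimal solution of (2), with $e_v=0$ and $\psi=\psi^*$. Together with (E.2), this gives $Z\le U^*+K(\delta+\kappa)\tau$. Combining this with (E.11) and (E.13), we obtain

$$
Z-\Pi_b(\lambda)\le K(\beta/\eta+\kappa)\tau .
$$

In both settings $\kappa\le\beta/\eta$, so this is (9).

## E RESULTS CITED IN THE PROOFS

**Stochastic gradient convergence** (Bertsekas and Tsitsiklis 1996, Proposition 4.1, specialized to maximization). Let $f$ be bounded above and have a Lipschitz gradient. Consider $\lambda^{k+1}=\lambda^k+\sigma^kG^k$, where the nonnegative step sizes are determined by the past and satisfy $\sum_k\sigma^k=\infty$ and $\sum_k(\sigma^k)^2<\infty$ w.p.1. Suppose that, given the past, $G^k$ has mean $\nabla f(\lambda^k)$ and second moment at most $C_1+C_2\|\nabla f(\lambda^k)\|^2$ for constants $C_1,C_2$. Then w.p.1 $\nabla f(\lambda^k)\to0$, and every limit point is stationary.

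**Weighted least squares** (Ben-Tal and Teboulle 1990). Let $B$ have full column rank and rows $B_l$, and let the weights $w_l$ be positive. The minimizer of $\sum_lw_l(B_l\mu-\zeta_l)^2$ is a convex combination of the vectors $B_I^{-1}\zeta_I$, where $I$ ranges over the sets of rows that form a nonsingular square matrix. In Lemma 3, we apply this result after discarding the rows of weight zero.
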